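\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CW}{\mathcal{C}_W}

\title{A Short Proof of Asymptotic Optimality\\ in Weighted Sequential Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bose and Bartroff showed that their Weighted Gap and Weighted Gap-Intersection
procedures minimize the expected sample size to first order as the family-wise
error rates vanish. Their proof imports a renewal-theoretic estimate for the time
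at which several random walks are simultaneously above their boundaries. We give a
self-contained proof that needs no such estimate. Looking one step before the
procedure stops, and applying Doob's inequality, we find that the square root of
the expected sample size satisfies a quadratic inequality. Solving it gives one
explicit finite-sample bound for both procedures and all signal counts. The
high-dimensional and random-weight results follow by substitution. Under the usual
uniformity conditions on the streams, the number of hypotheses may be $o(\kappa)$
rather than $o(\kappa^{1/4})$, where $\kappa$ is the absolute logarithm of the
error level.
\end{abstract}

\section{Introduction}

When many data streams are monitored at once, an experimenter wants to identify
those that carry a signal, keep the chance of a mistake small, and stop early.
Often some streams are more plausible candidates than others. \citet{BB25} express
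such preferences by adding a log-weight to each log-likelihood ratio in the
procedures of \citet{SF17}. Their main result is that this costs nothing to first
order: the expected sample size (ESS) is still asymptotically the smallest possible.

The reason is easy to describe. Each log-likelihood ratio stays close to a straight
line, and the weights only shift these lines. The existing proof is less direct. It
separates four cases, introduces a more conservative stopping time in each, and
bounds that time by a lemma resting on renewal theory. The matching lower bound is
quoted, and the remainder terms have to be examined again when the number of streams
grows.

This paper turns the straight-line picture into a proof. Let $L$ be the first-order
approximation to the optimal ESS. A procedure that is still running well after time
$L$ must have a stream that is far from its line. Up to a stopping time $T$, however,
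the expected distance from the lines is only of order $\sqrt{\E T}$. Hence
\[
\E T\le L+\text{constant}+\text{constant}\cdot\sqrt{\E T},
\]
which forces $\E T\le L+O(\sqrt L)$. The argument uses no renewal theory, last exit
time, tail estimate or uniform integrability, and it has no auxiliary parameter to
tune. We also prove the lower bound and the error control, so that only textbook
facts are taken for granted.

Section~\ref{sec-setup} fixes the notation, and Section~\ref{sec-background} compares
the argument with earlier ones. Section~\ref{sec-methods} recalls the procedures.
The main theorem and its proof are in Section~\ref{sec-ao}, and
Section~\ref{sec-random} treats random weights.

\section{Setup and Notations}\label{sec-setup}

There are $J$ independent streams, indexed by $[J]=\{1,\dots,J\}$, and $\cF_n$ is
generated by the first $n$ observations of all of them. Stream $j$ has law $P_1^j$
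(signal) or $P_0^j$ (null), and these laws are equivalent up to each finite time.
We write $\Prob_A$ and $\E_A$ when the set of signals is $A$. Let $\lambda^j(n)$ be
the log-likelihood ratio (LLR) of $P_1^j$ to $P_0^j$ at time $n$, with
$\lambda^j(0)=0$. As in \citet{BB25}, each $\lambda^j$ is a random walk with finite
variance: its increments are identically distributed, square integrable and
independent of the past. Their mean is $I_1^j>0$ for a signal and $-I_0^j<0$ for a
null. Put
\[
\eta_1^A=\min_{k\in A}I_1^k,\qquad \eta_0^A=\min_{j\notin A}I_0^j,\qquad
\min\emptyset=\infty .
\]

The signal set is known to belong to $\cP=\{A\subseteq[J]:l\le|A|\le u\}$. For a
\emph{known count}, $l=u=m$ with $1\le m\le J-1$, and we set $\beta=\alpha$. For a
\emph{bounded count}, $0\le l<u\le J$.

\begin{definition}[Admissible Procedures]
A procedure is a stopping time $T$ together with an $\cF_T$-measurable set
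$D\subseteq[J]$ of rejected nulls. Given $\alpha,\beta\in(0,1)$, it belongs to the
class $\Delta$ if its family-wise error rates (FWE) satisfy
\[
\Prob_A(D\setminus A\ne\emptyset)\le\alpha,\qquad
\Prob_A(A\setminus D\ne\emptyset)\le\beta\qquad\text{for all }A\in\cP .
\]
For a known count we also require $|D|=m$, so that both events equal $\{D\ne A\}$.
\end{definition}

The benchmark for the ESS is $L_A=|\log\alpha|/(\eta_0^A+\eta_1^A)$ for a known
count, and
\begin{equation}\label{eq-L}
L_A=\begin{cases}
\max\{|\log\beta|/\eta_0^A,\ |\log\alpha|/(\eta_0^A+\eta_1^A)\}, & |A|=l,\\
\max\{|\log\beta|/\eta_0^A,\ |\log\alpha|/\eta_1^A\}, & l<|A|<u,\\
\max\{|\log\beta|/(\eta_0^A+\eta_1^A),\ |\log\alpha|/\eta_1^A\}, & |A|=u
\end{cases}
\end{equation}
for a bounded count. We call $(T^*,D^*)\in\Delta$ \emph{asymptotically optimal} at
$A$ if $\E_AT^*\sim L_A\sim\inf_\Delta\E_AT$ as $\alpha,\beta\to0$, at arbitrary
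relative rates.

We use three standard facts \citep{Siegmund85,Durrett19}.
\begin{itemize}
\item \emph{Wald's equations.} Let $S$ be a random walk from $0$ whose increments have
mean $\theta$ and variance $\sigma^2$. If $N$ is a stopping time with $\E N<\infty$,
then $\E S(N)=\theta\,\E N$ and $\E(S(N)-\theta N)^2=\sigma^2\,\E N$.
\item \emph{Doob's inequality.} If $M$ is a square-integrable martingale and $N$ is a
bounded stopping time, then $\E\max_{n\le N}M(n)^2\le4\,\E M(N)^2$.
\item \emph{The likelihood ratio identity.} With $A$ fixed, the LLR of $\Prob_A$ to
$\Prob_C$ is
$\Lambda_C=\sum_{k\in A\setminus C}\lambda^k-\sum_{j\in C\setminus A}\lambda^j$.
If $\Prob_A(T<\infty)=1$ and $Y\ge0$ is $\cF_T$-measurable, then
\begin{equation}\label{eq-lr}
\E_A\big[Ye^{-\Lambda_C(T)}\big]=\E_C[Y;\,T<\infty].
\end{equation}
\end{itemize}

\section{Background and Related Work}\label{sec-background}

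The unweighted procedures and the benchmark $L_A$ are due to \citet{SF17}. The
analytic core of their upper bound is their Lemma~A.2, a simultaneous-crossing
estimate with a square-root remainder, which comes from renewal theory
\citep[see][]{Mei08,Gut09}. Both \citet{HB21} and \citet{BB25} build on that lemma.
Its remainder is of order $J^2\sqrt\kappa$ for the gap rule, which explains their
condition $J=o(\kappa^{1/4})$.

There are other routes to a first-order bound for fixed $J$. One can sum exponential
tail bounds for the stopping time, as in \citet{Chernoff59}, appeal to the limit
theorem of \citet{Farrell64} for vector random walks, or use complete convergence of
the normalized LLRs \citep[Lemma~F.2]{SF19}. These methods can dispense with finite
variance or with independent increments. They pass through a tail estimate or a
separate limit theorem, however, and need further work to give a remainder or to
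let $J$ grow. For fixed $J$, \citet{LS26} obtain finer, second-order results for
unweighted procedures from Bayesian optimality and nonlinear renewal theory.

Our contribution is to replace the crossing estimate by the few lines of Step~2
below. Closing a bound by solving a quadratic inequality is an old device, used for
example by \citet{Lorden70} for the overshoot of one random walk, but we have not
seen it applied to these procedures. The other ingredients are adapted from earlier
work. Comparing $A$ only with its nearest alternatives is implicit in \citet{SF17}
and is developed systematically by \citet{Xing26}. Step~3 is Wald's information
bound, as in \citet[Theorem~5.1]{SF17}, written in the variational form associated
with Donsker and Varadhan. The Appendix follows the change-of-measure argument of
\citet{SF17} and \citet{BB25}.

\section{Weighted Sequential Procedures}\label{sec-methods}

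Given weights $W_1,\dots,W_J>0$, let $\lambda_W^j(n)=\lambda^j(n)+\log W_j$. Denote the
ordered values by $\lambda_W^{(1)}(n)\ge\dots\ge\lambda_W^{(J)}(n)$ and the number of
positive ones by $p(n)$. All thresholds $a,b,c,d$ below are positive.

\begin{definition}[Weighted Gap Procedure]
For a known count, stop at the first $n\ge1$ with
$\lambda_W^{(m)}(n)-\lambda_W^{(m+1)}(n)\ge c$, and reject the $m$ nulls with the
largest statistics.
\end{definition}

\begin{definition}[Weighted Gap-Intersection Procedure]
For a bounded count, stop at $\tau_1\wedge\tau_2\wedge\tau_3$, where
\begin{align*}
\tau_1&=\inf\{n\ge1:\lambda_W^{(l+1)}(n)\le-a,\ \
 \lambda_W^{(l)}(n)-\lambda_W^{(l+1)}(n)\ge c\},\\
\tau_2&=\inf\{n\ge1:l\le p(n)\le u,\ \ \lambda_W^j(n)\notin(-a,b)\text{ for all }j\},\\
\tau_3&=\inf\{n\ge1:\lambda_W^{(u)}(n)\ge b,\ \
 \lambda_W^{(u)}(n)-\lambda_W^{(u+1)}(n)\ge d\},
\end{align*}
and reject the $(p\vee l)\wedge u$ nulls with the largest statistics. If $l=0$, then
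$\tau_1$ and $c$ are dropped. If $u=J$, then $\tau_3$ and $d$ are dropped.
\end{definition}

From now on $(T^*,D^*)$ denotes either procedure. Let
\[
\CW(i)=\max_{|B|=i}\Big(\sum_{j\notin B}W_j\Big)\Big(\sum_{k\in B}W_k^{-1}\Big).
\]
We always take the thresholds of \citet{BB25}, namely
\begin{equation}\label{eq-thr-gap}
c\ge|\log\alpha|+\log\CW(m)
\end{equation}
for the gap procedure, and
\begin{equation}\label{eq-thr-gi}
\begin{aligned}
a&\ge|\log(\beta/2)|+\log\max_{B\in\cP}\sum_{k\in B}W_k^{-1},\qquad&
c&\ge|\log(\alpha/2)|+\log\CW(l),\\
b&\ge|\log(\alpha/2)|+\log\max_{B\in\cP}\sum_{j\notin B}W_j,&
d&\ge|\log(\beta/2)|+\log\CW(u)
\end{aligned}
\end{equation}
for the gap-intersection procedure.

\begin{proposition}[FWE Control]\label{prp-fwe}
With these thresholds, $(T^*,D^*)\in\Delta$.
\end{proposition}

The proof is in the Appendix. Optimality of course also requires that the thresholds
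not be needlessly large. Let $s\ge0$ be the largest amount by which a threshold
exceeds its lower bound in \eqref{eq-thr-gap} or \eqref{eq-thr-gi}. The optimality
proofs of \citet{BB25} correspond to $s=0$. The weights and thresholds will enter our
bound only through
\[
\delta=s+\log(2J^2\rho^2),\qquad\text{where }\rho=\max_jW_j\big/\min_jW_j .
\]
Indeed, the two sums in \eqref{eq-thr-gi} are at most $J/\min_jW_j$ and $J\max_jW_j$,
and $\CW(i)\le J^2\rho$. So for all $j,k\in[J]$,
\begin{equation}\label{eq-delta}
\begin{gathered}
a+\log W_j\le|\log\beta|+\delta,\qquad b-\log W_k\le|\log\alpha|+\delta,\\
(c\vee d)+\log(W_j/W_k)\le|\log(\alpha\wedge\beta)|+\delta .
\end{gathered}
\end{equation}
Here and below, thresholds that a procedure does not use are ignored.

\section{Asymptotic Optimality Analysis}\label{sec-ao}

Fix $A\in\cP$. A \emph{neighbor} of $A$ is a set $C\in\cP$ obtained by adding one
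$j\notin A$, deleting one $k\in A$, or doing both. To each neighbor we attach the
drift $K_C=\E_A\Lambda_C(1)$ and an error level $\gamma_C$, as in the table. The last
column is used in Step~1.

\begin{center}
\begin{tabular}{lccccl}
\toprule
Neighbor & Allowed if & $\Lambda_C$ & $K_C$ & $\gamma_C$ & Consequence of \eqref{eq-stop}\\
\midrule
add $j$ & $|A|<u$ & $-\lambda^j$ & $I_0^j$ & $\beta$ & $\lambda_W^j\le-a$\\
delete $k$ & $|A|>l$ & $\lambda^k$ & $I_1^k$ & $\alpha$ & $\lambda_W^k\ge b$\\
swap $k,j$ & $A\ne\emptyset,[J]$ & $\lambda^k-\lambda^j$ & $I_1^k+I_0^j$ &
 $\alpha\wedge\beta$ & $\lambda_W^k-\lambda_W^j\ge c\vee d$\\
\bottomrule
\end{tabular}
\end{center}

In every case, with $C$ ranging over the neighbors,
\begin{equation}\label{eq-Lmax}
L_A=\max_C\frac{|\log\gamma_C|}{K_C}.
\end{equation}
To see this, note that the three rows, when allowed, contribute $|\log\beta|/\eta_0^A$,
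$|\log\alpha|/\eta_1^A$ and $(|\log\alpha|\vee|\log\beta|)/(\eta_0^A+\eta_1^A)$.
Discarding dominated terms gives the definition of $L_A$. Finally, set
\[
\mu=\min_CK_C,\qquad V=\sum_{j=1}^J\operatorname{Var}_A\lambda^j(1),\qquad
\varepsilon=\alpha+\beta+\frac{\log2}{|\log(\alpha\vee\beta)|}.
\]

\subsection{Asymptotic Optimality of Both Procedures}

The following statement contains Theorems~5.1 and~5.3 of \citet{BB25}.

\begin{theorem}[Asymptotic Optimality]\label{thm-main}
For either procedure, every $A\in\cP$ and all $\alpha,\beta\in(0,1)$,
\begin{equation}\label{eq-main}
(1-\varepsilon)L_A\ \le\ \inf_{(T,D)\in\Delta}\E_AT\ \le\ \E_AT^*\ \le\
\bigg(\sqrt{L_A+1+\frac{\delta}{\mu}}+\frac{4\sqrt V}{\mu}\bigg)^{2}.
\end{equation}
In particular, if the streams and weights are fixed and $s=o(L_A)$, then the procedure
is asymptotically optimal at $A$.
\end{theorem}

\begin{proof}
\emph{Step 1: a sufficient condition for stopping.} We claim that $T^*\le n$ whenever
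\begin{equation}\label{eq-stop}
\Lambda_C(n)\ge|\log\gamma_C|+\delta\quad\text{for every neighbor }C .
\end{equation}
This cannot hold at $n=0$. For $n\ge1$, \eqref{eq-delta} turns it into the last column
of the table. The swaps place the signals above the nulls with the required gap, which
stops the gap procedure. Together with the additions they trigger $\tau_1$ if
$|A|=l>0$, and together with the deletions they trigger $\tau_3$ if $|A|=u<J$. In all
other cases every addition and every deletion is a neighbor, and these trigger $\tau_2$.

\smallskip
\emph{Step 2: the upper bound.} Let $M_j(n)=\lambda^j(n)-\E_A\lambda^j(n)$. Fix an
integer $r\ge1$, and put
\[
N=T^*\wedge r,\qquad R=\max_{j\in[J]}\,\max_{n\le N}|M_j(n)| .
\]
At time $N-1$ the procedure has not stopped, so some neighbor $C$ violates
\eqref{eq-stop}. Since $\Lambda_C$ involves at most two streams,
\[
(N-1)K_C-2R\le\Lambda_C(N-1)<|\log\gamma_C|+\delta .
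\]
Dividing by $K_C$ and using \eqref{eq-Lmax}, we get
\[
N\le t+2R/\mu,\qquad\text{where }t=L_A+1+\delta/\mu .
\]
By Doob's inequality and Wald's second equation,
\[
(\E_AR)^2\le\E_AR^2\le4\sum_j\E_AM_j(N)^2=4V\,\E_AN .
\]
Thus the finite number $x=\sqrt{\E_AN}$ satisfies $x^2\le t+(4\sqrt V/\mu)\,x$, and
therefore $x\le\sqrt t+4\sqrt V/\mu$. Letting $r\to\infty$ gives the last inequality
in \eqref{eq-main}.

\smallskip
\emph{Step 3: the lower bound.} Let $(T,D)\in\Delta$ have $\E_AT<\infty$. Take a
neighbor $C$ attaining \eqref{eq-Lmax}, and write $h=|\log\gamma_C|=K_CL_A$. Under
$\Prob_C$, deciding $D=A$ misses a signal if $C$ is an addition, rejects a true null
if $C$ is a deletion, and does both if $C$ is a swap. Hence $\Prob_C(D=A)\le e^{-h}$,
and \eqref{eq-lr} gives
\[
\E_A\exp\big\{h\mathbf 1_{\{D=A\}}-\Lambda_C(T)\big\}\le1+e^h\,\Prob_C(D=A)\le2 .
\]
Jensen's inequality and Wald's first equation now yield
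\[
K_C\,\E_AT\ \ge\ h\,\Prob_A(D=A)-\log2\ \ge\ (1-\alpha-\beta)h-\log2\ \ge\ (1-\varepsilon)h,
\]
because $h\ge|\log(\alpha\vee\beta)|$. This is the first inequality in \eqref{eq-main}.

\smallskip
The middle inequality follows from Proposition~\ref{prp-fwe}. For fixed streams and
weights, $\mu$ and $V$ are constants, while $\varepsilon\to0$, $L_A\to\infty$ and
$\delta=o(L_A)$. So both ends of \eqref{eq-main} are $(1+o(1))L_A$.
\end{proof}

\begin{remark}[The Remainder]
For fixed streams and weights and $s=0$, \eqref{eq-main} gives
$\E_AT^*\le L_A+O(\sqrt{L_A})$. This is the order that renewal theory supplies in the
original proof. It cannot be improved in general, even with equal weights \citep{LS26}.
\end{remark}

\subsection{Optimality in the High-Dimensional Regime}

Now let $J$, $l$, $u$, $A$, the streams and the weights vary as $\alpha,\beta\to0$. By
\eqref{eq-main}, optimality holds as soon as $1+\delta/\mu+V/\mu^2=o(L_A)$. To express
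this in terms of $J$ we need the streams to be comparable \citep[cf.][Theorem~3.1]{HB21}:
\begin{itemize}
\item[(U)] The numbers $I_0^j,I_1^j$ are bounded away from $0$, the variances of the
$\lambda^j(1)$ are bounded, and $\eta_0^A,\eta_1^A$ are bounded whenever they are finite.
\end{itemize}
Let $\kappa_A=\max_C|\log\gamma_C|$. This equals $\kappa=|\log(\alpha\wedge\beta)|$,
except that $\kappa_\emptyset=|\log\beta|$ and $\kappa_{[J]}=|\log\alpha|$.

\begin{theorem}[Optimality as $J\to\infty$]\label{thm-J}
Under \textup{(U)}, either procedure is asymptotically optimal at $A$ provided that
$J=o(\kappa_A)$ and $s+\log\rho=o(\kappa_A)$.
\end{theorem}

\begin{proof}
Condition (U) gives $1/\mu=O(1)$, $V=O(J)$ and $\kappa_A=O(L_A)$. The two hypotheses
then give $1+\delta/\mu+V/\mu^2=o(\kappa_A)=o(L_A)$. Apply \eqref{eq-main}.
\end{proof}

\begin{remark}[Comparison of Conditions]
Theorems~5.2 and~5.4 of \citet{BB25} assume $J=o(\kappa^{1/4})$. The first also assumes
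$\log\CW(m)=o(\kappa)$. This implies $\log\rho=o(\kappa)$, since choosing $B$ to
contain a smallest weight and omit a largest one shows that $\rho\le\CW(m)$. The second
assumes that $\log\max_jW_j$ and $-\log\min_jW_j$ are $o(\kappa)$, and their sum is
$\log\rho$.
\end{remark}

\begin{remark}[Two Necessary Qualifications]\label{rem-qual}
Those two theorems do not state a uniformity condition, but their proofs treat the
information rates and the $O(\cdot)$ constants as fixed, which is what (U) expresses.
Some such condition is needed. We always have $T^*\ge1$, whereas $L_A\to0$ if the
information numbers grow faster than $\kappa$.

Nor can $\kappa_A$ be replaced by $\kappa$ for the two extreme signal sets. Take
$A=\emptyset$, $l=0$, $u=J$, identical streams, unit weights and $s=0$. Then
$|\lambda^1(T^*)|\ge a\wedge b\ge\log J$. Wald's first equation for the absolute
increments gives $\E_AT^*\ge\log J/\E_A|\lambda^1(1)|$, while $L_A=|\log\beta|/I_0^1$.
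With $\beta=1/\log J$ and $|\log\alpha|=J^5$ we have $J=o(\kappa^{1/4})$, and yet
$\E_AT^*/L_A\to\infty$. The case $A=[J]$ is symmetric.
\end{remark}

\section{Regime of Random Weights}\label{sec-random}

Suppose that $W=(W_1,\dots,W_J)$ is drawn before sampling begins, and that given $W$ the
data have law $\Prob_A$. The thresholds are computed from the realized weights, and the
error constraints are imposed conditionally on $W$. The ESS is averaged over both the
data and the weights.

\begin{theorem}[Optimality with Random Weights]\label{thm-random}
Under \textup{(U)}, either procedure is asymptotically optimal at $A$ provided that
$J=o(\kappa_A)$ and $\E[s+\log\rho]=o(\kappa_A)$.
\end{theorem}

\begin{proof}
The bounds \eqref{eq-main} hold conditionally on $W$. The left end does not involve $W$.
The right end involves it only through $\delta$, and is concave in $\delta$. By Jensen's
inequality, \eqref{eq-main} holds for the averaged ESS with $\E\delta$ in place of
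$\delta$. The proof of Theorem~\ref{thm-J} now applies.
\end{proof}

Theorems~6.1 and~6.2 of \citet{BB25} assume that $\E\log\max_jW_j$ and
$-\E\log\min_jW_j$ are $o(\kappa)$, so that $\E\log\rho=o(\kappa)$. They therefore
follow, with the qualifications of Remark~\ref{rem-qual}.

\section{Conclusion}

The optimality theory of the weighted gap and gap-intersection procedures reduces to
the single bound \eqref{eq-main}. One list of neighboring signal sets determines both
how soon the procedures must stop and how soon any admissible competitor can stop. The
weights enter through $\delta$ and the sampling noise through $V$. We do not claim that
$J=o(\kappa)$ is the best growth condition; it is the one that second moments give
directly.

\begin{thebibliography}{99}

\bibitem[Bose and Bartroff(2025)]{BB25}
Bose, S. and Bartroff, J. (2025). Weighted asymptotically optimal sequential testing.
arXiv:2511.07588.

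\bibitem[Chernoff(1959)]{Chernoff59}
Chernoff, H. (1959). Sequential design of experiments.
\emph{Annals of Mathematical Statistics}, 30:755--770.

\bibitem[Durrett(2019)]{Durrett19}
Durrett, R. (2019). \emph{Probability: Theory and Examples}, 5th edition.
Cambridge University Press.

\bibitem[Farrell(1964)]{Farrell64}
Farrell, R.~H. (1964). Limit theorems for stopped random walks.
\emph{Annals of Mathematical Statistics}, 35:1332--1343.

\bibitem[Gut(2009)]{Gut09}
Gut, A. (2009). \emph{Stopped Random Walks: Limit Theorems and Applications},
2nd edition. Springer.

\bibitem[He and Bartroff(2021)]{HB21}
He, X. and Bartroff, J. (2021). Asymptotically optimal sequential FDR and pFDR control
with (or without) prior information on the number of signals.
\emph{Journal of Statistical Planning and Inference}, 210:87--99.

\bibitem[Liu and Song(2026)]{LS26}
Liu, J. and Song, Y. (2026). Sequential multiple testing: A second-order asymptotic
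analysis. arXiv:2603.04685.

\bibitem[Lorden(1970)]{Lorden70}
Lorden, G. (1970). On excess over the boundary.
\emph{Annals of Mathematical Statistics}, 41:520--527.

\bibitem[Mei(2008)]{Mei08}
Mei, Y. (2008). Asymptotic optimality theory for decentralized sequential hypothesis
testing in sensor networks. \emph{IEEE Transactions on Information Theory},
54:2072--2089.

\bibitem[Siegmund(1985)]{Siegmund85}
Siegmund, D. (1985). \emph{Sequential Analysis: Tests and Confidence Intervals}. Springer.

\bibitem[Song and Fellouris(2017)]{SF17}
Song, Y. and Fellouris, G. (2017). Asymptotically optimal, sequential, multiple testing
procedures with prior information on the number of signals.
\emph{Electronic Journal of Statistics}, 11:338--363.

\bibitem[Song and Fellouris(2019)]{SF19}
Song, Y. and Fellouris, G. (2019). Sequential multiple testing with generalized error
control: An asymptotic optimality theory. \emph{Annals of Statistics}, 47:1776--1803.

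\bibitem[Xing(2026)]{Xing26}
Xing, Y. (2026). Sequential multiple testing with multiple hypotheses and prior
information on the hypothesis configuration. arXiv:2606.00839.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prp-fwe}}

Fix $A\in\cP$. Step~2 above, which does not use error control, shows that $T^*<\infty$
almost surely. All statistics below are evaluated at $T^*$. By \eqref{eq-lr} and
Markov's inequality, $\Prob_A(\Lambda_C\le-x)\le e^{-x}$ for every $C\subseteq[J]$ and
every real $x$. Hence, for $k\in A$ and $j\notin A$,
\[
\Prob_A(\lambda_W^j\ge b)\le e^{-b}W_j,\quad
\Prob_A(\lambda_W^k\le-a)\le\frac{e^{-a}}{W_k},\quad
\Prob_A(\lambda_W^j-\lambda_W^k\ge x)\le e^{-x}\frac{W_j}{W_k}.
\]
For $B\subseteq[J]$, let $G(B,x)$ be the event that $\lambda_W^j-\lambda_W^k\ge x$ for
some $k\in A\cap B$ and $j\notin A\cup B$. A union bound gives
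$\Prob_A(G(B,x))\le e^{-x}\CW(|B|)$.

For the gap procedure, $D^*\ne A$ implies $G(A,c)$, which has probability at most
$\alpha$ by \eqref{eq-thr-gap}.

For the gap-intersection procedure, fix sets $B_l\subseteq A\subseteq B_u$ of sizes $l$
and $u$. There are three ways to stop.
\begin{itemize}
\item If $T^*=\tau_2$, the statistics in $D^*$ are at least $b$, and the others are at
most $-a$.
\item If $T^*=\tau_1$, then $|D^*|=l$, and the statistics outside $D^*$ are at most
$-a$. If $D^*$ contains some $j\notin A$, it must omit some $k\in B_l$, so $G(B_l,c)$
occurs.
\item If $T^*=\tau_3$, then $|D^*|=u$, and the statistics in $D^*$ are at least $b$. If
$D^*$ omits some $k\in A$, it must contain some $j\notin B_u$, so $G(B_u,d)$ occurs.
\end{itemize}
Therefore, by \eqref{eq-thr-gi},
\begin{align*}
\Prob_A(D^*\setminus A\ne\emptyset)&\le e^{-b}\sum_{j\notin A}W_j+e^{-c}\,\CW(l)\le\alpha,\\
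\Prob_A(A\setminus D^*\ne\emptyset)&\le e^{-a}\sum_{k\in A}W_k^{-1}+e^{-d}\,\CW(u)\le\beta .
\end{align*}
This completes the proof. The argument in \citet{BB25} includes the two gap terms only
when $|A|=l$ and $|A|=u$, respectively. The sets $B_l$ and $B_u$ account for them at
every signal count, with the same thresholds.

\end{document}
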